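# THE COST OF CONTINUOUS POLICIES IN A STOCHASTIC ACTIVITY ANALYSIS MODEL WITH SMALL NONCONVEXITIES

Claude

*Autonomous unpublished manuscript*

We study the discounted accumulation model of Majumdar and Radner when input requirements are convex, outputs need not be concave, and no activity yields more than $1/N$. In a one-good example with independent $d$-dimensional shocks, in which productivity depends on the last $n$ shocks, the largest fraction of optimal output that a continuous stationary policy can maintain is exactly $\max\{1-nd/N,0\}$. If $N\le nd$, every such policy leads almost surely to extinction. For a class of multisector economies satisfying an interiority condition, with $d\ge1$, we determine the worst-case welfare cost of continuity, up to constant factors, in terms of $N$, $d$, the rate at which memory fades, and the number of risk factors in production.

## 1. INTRODUCTION

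STATIONARY OPTIMAL POLICIES for multisector accumulation under uncertainty exist without any convexity. Majumdar and Radner [13] proved this for a model with finitely many nonlinear activities, whose inputs and outputs may depend on the whole history of shocks. They then turned to two finer properties: continuity of the policy in stocks and history, and existence of a stochastic steady state.

Their introduction ties continuity to a convex technology. Their formal Assumptions A.1–A.9, however, make the input requirements convex and leave the curvature of outputs free. Their continuity theorem should be read with concavity of outputs added, since under increasing returns optimal policies can jump even in one sector (Dechert and Nishimura [6]; for the stochastic one-sector theory, see [15]). We ask how much of the theory survives *approximately* when outputs are not concave but each activity is small.

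There are standard reasons for optimism. By the Shapley–Folkman theorem (Starr [17], Cassels [5]), a sum of many small activities is nearly convex. The resulting bounds of Aubin and Ekeland [2], refined in [4] and [11], put the loss from nonconvexity at the order of one activity when the number of constraints is fixed. These results treat one state at a time. With a continuum of activities, the piecing method of Antosiewicz and Cellina [1] and Fryszkowski [9] gives selections that are also continuous, on compact parameter spaces of any dimension. One might therefore expect that, with activities of size $1/N$, some continuous policy is nearly optimal however the technology depends on the past.

This expectation is wrong. We construct a one-good economy in which nonconvexity costs nothing and optimal output is constant, but a continuous policy must from time to time forgo the output of one activity *for each dimension of the relevant history*. When there are at least $N$ such dimensions, every continuous policy destroys the capital stock with probability one, from every initial state. The threshold is exact (Theorem 3.1).

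We then let the influence of the past fade. Suppose that shocks have dimension $d$, that those preceding the last $n$ affect the data by at most $v_n$, and that outputs depend on the coming shock through $q$ factors, where $q$ may be infinite. Put $v_0=1$ and

$$\Gamma=\inf_{n\ge0}\Big(\frac{nd}{N}+v_n\Big)+\frac{\sqrt{\min\{q,N\}}}{N}. \tag{1.1}$$

Under an interiority condition, some continuous policy loses at most a constant times $\Gamma$, uniformly over initial stocks bounded away from zero (Theorem 4.1). For $d\ge1$ and all values of $N$, $q$ and $(v_n)$, there is an economy in which every continuous policy loses a constant times $\Gamma$ from some such initial state (Theorem 3.2). For fixed finite $q$, geometrically fading memory thus turns the familiar rate $1/N$ into $(\log N)/N$, and slowly fading memory makes the rate arbitrarily slow. We also give a condition under which a nearly optimal continuous policy has a nontrivial steady state (Theorem 4.2). We know of no earlier bounds of this kind for models of accumulation.

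Several of our devices are borrowed. DeVore, Howard, and Micchelli [7] used the Borsuk–Ulam theorem to limit continuous methods of approximation. The staggered thresholds in Theorem 3.1 follow the coverings of Kolmogorov and Ostrand [16]. The rounding lemma behind the upper bound combines a face-by-face deformation in the manner of Federer and Fleming [8] with an eigenvalue count from discrepancy theory [3]. Its proof is in the Appendix.

## 2. AN ACTIVITY ANALYSIS MODEL WITH SMALL NONCONVEXITIES

### 2.1. *Notation*

We write $\|x\|=\sum|x_i|$, and $|x|$ for the Euclidean norm. Inequalities between vectors, or between a vector and a number, hold coordinatewise. For real $t$, let $t_+=\max\{t,0\}$ and $\langle t\rangle=\min\{t_+,1\}$. The dimension of a compact metric space is its covering dimension.

Three classical results will be used.

*Poincaré–Miranda* [12]. A continuous $F:[-1,1]^D\to R^D$ has a zero if, for each $i$, $F_i\le0$ where $x_i=-1$ and $F_i\ge0$ where $x_i=1$.

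*Borsuk–Ulam* [14]. A continuous map from the boundary of $[-1,1]^D$ to $R^{D-1}$ takes the same value at some pair $x,-x$.

*Dimension theory* [10, Chapters III and VI]. For nonempty compact metric spaces, $\dim(X\times Y)\le\dim X+\dim Y$. If $\dim X\le D$, every continuous map $X\to R^{D+1}$ is a uniform limit of continuous maps without zeros.

### 2.2. *Shocks and Histories*

Shocks lie in a compact metric space $W$ of finite dimension $d$. A history is a sequence $h=(\ldots,\omega_{-1},\omega_0)$, and the set $H$ of histories has the product topology. The next shock $\omega$ has a distribution $\lambda(\cdot\mid h)$ that is weakly continuous in $h$, and the next history is written $h\omega$. We write $h\sim_n h'$ if the two histories have the same last $n$ shocks.

### 2.3. *Technology and Policies*

There are $m$ producible goods and $J$ activities. At level $z_j\ge0$, activity $j$ requires labor $l_j(h,z_j)\ge0$ and goods $R_j(h,z_j)\in R^m_+$. One period later it delivers $P_j(h\omega,z_j)\in R^m_+$. Sums over $j$ are denoted by $l$, $R$, $P$. Labor is measured as a share of the current supply.

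We maintain Assumptions A.1–A.9 of [13]. Apart from the continuity of $\lambda$, they say the following.

(a) The functions $l_j,R_j,P_j$ are continuous and vanish at level zero.

(b) In the level, $l_j$ is convex and strictly increasing, and each coordinate $R_{ij}$ is convex and nondecreasing. Each $R_{ij}$ either vanishes identically or is positive at all histories and all positive levels.

(c) The utility function $u$ is bounded, continuous, concave, and nondecreasing.

(d) Each activity has a strictly convex requirement for some good in which $u$ is strictly increasing.

Let $N$ be a positive integer. The next assumption bounds output per worker and makes each activity small.

ASSUMPTION B.1: $\|P_j(h\omega,z_j)\|\le\min\{1/N,\ l_j(h,z_j)\}$.

Stocks therefore remain in $K=[0,1]^m$, and the state space is $S=H\times K$. We normalize utility so that $u(0)=0$ and $u\le1$ on $K$. At $s=(h,k)$, the vector $z$ is *feasible* if $l(h,z)\le1$ and $R(h,z)\le k$. Consumption is then $k-R(h,z)$, and the next stock is $P(h\omega,z)$. Feasible levels are bounded by some number $\bar z\ge1$ [13, (2.10)]. By (d), the stock $k=0$ is absorbing.

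The discount factor is $\delta\in(0,1)$. Let $V(s)$ be the greatest expected discounted utility from $s$, which is attained by a Borel stationary policy [13, Theorem 2.1]. A *continuous policy* is a continuous $f:S\to R^J_+$ such that $f(s)$ is always feasible. Its value is denoted by $V_f$. A *steady state* of a policy is an invariant distribution of the process $(h_t,k_t)$. It is *nontrivial* if it is not concentrated on $k=0$.

Memory and risk are measured as follows. Let $1=v_0\ge v_1\ge\cdots\ge0$, and let $q\in\{1,2,\ldots,\infty\}$.

ASSUMPTION B.2: If $n\ge1$ and $h\sim_n h'$, then for all $j$, $z_j$, $\omega$, and Borel $B\subset W$,

$$l_j(h,z_j)\le(1+v_n)\,l_j(h',z_j),\qquad R_j(h,z_j)\le(1+v_n)R_j(h',z_j),$$

$$\|P_j(h\omega,z_j)-P_j(h'\omega,z_j)\|\le v_n\,l_j(h,z_j),\qquad|\lambda(B\mid h)-\lambda(B\mid h')|\le v_n.$$

ASSUMPTION B.3: For each $h$, the functions $\omega\mapsto P_{ij}(h\omega,z_j)$, over all $i$, $j$, $z_j$, span a linear space of dimension at most $q$.

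For $q=\infty$, Assumption B.3 is no restriction.

### 2.4. *The Convexified Economy*

In the convexified economy an action is a list $\mu=(\mu_1,\ldots,\mu_J)$ of probability measures on $[0,\bar z]$, with the weak topology. Inputs and outputs are replaced by their means. Thus $l(h,\mu)=\sum_j\int l_j(h,\cdot)\,d\mu_j$, and likewise for $R$ and $P$. For $0\le\theta\le1$, let $\theta\mu$ denote the mixture of $\mu$, with weight $\theta$, and inaction. Let $V^*$ be the value function of this economy, and put

$$Q(s,\mu)=u(k-R(h,\mu))+\delta\int V^*(h\omega,P(h\omega,\mu))\,\lambda(d\omega\mid h).$$

LEMMA 2.1: *Under A.1–A.9 and B.1, $V^*$ is continuous, and is concave and nondecreasing in $k$. It equals the maximum of $Q(s,\cdot)$ over feasible actions, and $0\le V\le V^*\le\bar V\equiv1/(1-\delta)$.*

PROOF: The action space is compact and the feasibility correspondence has a closed graph. Let $\mu$ be feasible at $(h,k)$ and let $\theta<1$. Then $\theta\mu$ leaves slack in labor and in every good with $k_i>0$. If $k_i=0$, then by (b) it uses none of good $i$ at any history. So $\theta\mu$ is feasible at all nearby states, and the correspondence is continuous.

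By the maximum theorem, the Bellman operator is a contraction on the continuous functions on $S$. It preserves monotonicity and concavity in $k$, because inputs and outputs are linear in $\mu$. Finally, every original program is a program of the convexified economy. *Q.E.D.*

Fix $a\in(0,1/2]$ and let $S_a=H\times[a,1]^m$. Our interiority condition is the following.

ASSUMPTION B.4: At each $s\in S_a$, some optimal action of the convexified economy yields at least $2a$ of every good, whatever the next shock.

The *cost of continuity* is

$$\Delta=\inf_{f\text{ continuous}}\ \sup_{s\in S_a}\,[V(s)-V_f(s)].$$

## 3. CONTINUOUS POLICIES AND THE PROCESS OF ACCUMULATION: LOWER BOUNDS

All our examples belong to one family, which we call *plant economies*. There is one good, and the shocks are independent and uniform on $W=[-1,1]^d$, with $d\ge1$. On $[0,1]$,

$$u(c)=\tfrac12+\tfrac34(c-\tfrac12)-\tfrac14|c-\tfrac12|. \tag{3.1}$$

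Beyond $1$, $u$ is extended so as to remain bounded, concave, and strictly increasing. Note that $u(c)\le c$, with equality for $c\le1/2$. The activities, or *plants*, are given by

$$l_j=\frac{z_j}{N},\qquad R_j=\frac{\varepsilon z_j^2}{N^2},\qquad P_j=\frac{\sigma(z_j)\,\alpha_j(h)\,(1+g_j(\omega))}{2N},$$

where $0<\varepsilon\le\delta/(4N)$ and $\sigma(z)=\langle(N+2)z-(N+1)\rangle$. The productivities $\alpha_j:H\to[0,1]$ and the risks $g_j:W\to[-1,1]$ are continuous, and $Eg_j=0$. We require that at each $h$ there be a *team*, that is, a set of $N$ plants with $\alpha_j(h)=1$ whose risks sum to zero identically.

We have $\sigma(z)\le\min\{1,z,z^2\}$. The labor constraint reads $\sum z_j\le N$, and it has two consequences. First, the goods requirement never exceeds $\varepsilon$. Second, at most $N$ levels exceed $N/(N+1)$. Since $\sigma$ vanishes up to the larger level $(N+1)/(N+2)$, *at most $N$ of the numbers $\sigma(z_j)$ are positive.*

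LEMMA 3.1: *A plant economy satisfies A.1–A.9, B.1, and B.4 with $a=1/4$. If $k\ge\varepsilon$, it is optimal always to operate a team at level one, and $V(s)=V^*(s)$. If, moreover, $y$ is the output that a policy $f$ produces from $s$, then*

$$V(s)-V_f(s)\ge\frac\delta4\,E\big|y-\tfrac12\big|-\frac{\varepsilon}{1-\delta}. \tag{3.2}$$

PROOF: A.1–A.9 and B.1 are immediate. A team uses $\rho=\varepsilon/N$ of the good and yields exactly $1/2$. It can be chosen as a Borel function of $h$.

In any program of the convexified economy, put $\tau_t=2Ek_{t+1}$. Since $\sigma(z)\le z$, we have $\tau_t\le1$. Since $\sigma(z)\le z^2$, expected investment at date $t$ is at least $\rho\tau_t$. Hence $u(c_0)\le u(k-\rho)+\rho(1-\tau_0)$, and $Eu(c_t)\le\tau_{t-1}/2-\rho\tau_t$ for $t\ge1$. The value of the program is therefore at most

$$u(k-\rho)+\rho+\sum_{t\ge0}\delta^t\tau_t\,(\delta/2-\rho).$$

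As $\delta/2>\rho$, this bound is greatest when every $\tau_t=1$, and the team program attains it. This proves optimality, the equality $V=V^*$, and B.4. It also gives $V(s)\ge u(k)+(\delta/2-\rho)/(1-\delta)$.

On the other hand, $V_f(s)\le u(k)+\delta Eu(y)+\delta^2/(2(1-\delta))$. By (3.1) and $Ey\le1/2$, we have $Eu(y)\le\frac12-\frac14E|y-\frac12|$. Subtraction gives (3.2). *Q.E.D.*

We now let productivity depend on the last $n\ge1$ shocks. Put $D=nd$ and list their coordinates as $x\in[-1,1]^D$. There are $D+1$ types of plant, with $N$ plants of each type. Define

$$\chi_i(x)=\langle4x_i\rangle\quad(1\le i\le D),\qquad\chi_0(x)=\big\langle3-4\max_ix_i\big\rangle.$$

Type $i\ge1$ is thus suited to histories in which $x_i$ is high, and type $0$ to those in which no coordinate is very high. For $0<v\le1$, let $\mathscr E(n,v)$ be the economy in which a plant of type $i$ has $\alpha_j=1-v(1-\chi_i)$ and $g_j=0$. At every $x$ some $\chi_i$ equals one, so a team exists. Assumption B.3 holds with $q=1$.

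THEOREM 3.1: *Let $n,d,N\ge1$, $0<\delta<1$, and $r=(N-nd)_+$. In the economy $\mathscr E(n,1)$:*

*(i) from any $k_0\ge\varepsilon$, an optimal policy keeps $k_t=1/2$ for all $t\ge1$;*

*(ii) under every continuous policy and from every initial state, almost surely $k_t\le r/(2N)$ for infinitely many $t$;*

*(iii) some continuous policy keeps $k_t\ge r/(2N)$ for all $t\ge1$ whenever $k_0\ge\varepsilon$.*

*A continuous policy with a nontrivial steady state exists if and only if $N>nd$. If $N\le nd$, then under every continuous policy $\Pr(k_t>0)$ tends to zero geometrically, uniformly in the initial state.*

PROOF: Part (i) is contained in Lemma 3.1.

For (ii), fix a continuous policy. Let $z(s,x)$ be the action at date $n$ when the initial state is $s$ and the shocks at dates $1,\ldots,n$ are $x$. This is a continuous function of $(s,x)$. Fix $s$, and give plant $j$ the weight

$$w_j(x)=\Big(z_j(s,x)-\frac N{N+1}\Big)_+\times\begin{cases}1+x_i&\text{if $j$ has type }i\ge1,\\ 1-\max_ix_i&\text{if $j$ has type }0.\end{cases}$$

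At most $N$ weights are positive at any $x$. We claim that at some $x$ at most $r$ are positive.

Suppose not. Let $w'_j$ be the product of $w_j$ and the $r$th elementary symmetric polynomial in $w_1,\ldots,w_{j-1}$, with $w'_j=w_j$ if $r=0$. This operation is continuous, and it sets to zero exactly the first $r$ positive weights. At every $x$, then, the number of positive $w_j'$ is at least $1$ and at most $N-r\le D$.

Let $Y_i$ be the sum of the $w_j'$ over plants of type $i$. For $i\ge1$, $Y_i$ vanishes where $x_i=-1$, and $Y_0$ vanishes where $x_i=1$. Apply the Poincaré–Miranda theorem to $(Y_i-Y_0)_{i=1}^D$. It gives a point at which all $D+1$ sums are equal. Their total is positive, so at least $D+1$ of the $w'_j$ are positive there. This contradiction proves the claim.

Take $x$ as in the claim. A plant with $w_j(x)=0$ produces nothing throughout a neighborhood of $(s,x)$. Indeed, either its level is strictly below $(N+1)/(N+2)$, or its productivity vanishes near $x$. Hence $k_{n+1}\le r/(2N)$ on a product $U_s\times O_s$ of relatively open neighborhoods of $s$ and $x$.

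Finitely many of the $U_s$ cover $S$. Let $\pi>0$ be the least probability of the corresponding sets $O_s$. Whatever has happened up to date $t$, the conditional probability that $k_{t+n+1}\le r/(2N)$ is at least $\pi$. This proves (ii). If $r=0$, absorption at zero gives

$$\Pr(k_t>0)\le(1-\pi)^{\lfloor t/(n+1)\rfloor},$$

so that every steady state is trivial.

For (iii) we may assume $r\ge1$. Arrange the plants in $N$ groups, each containing one plant of every type. Choose disjoint intervals $(\theta_b-\eta,\theta_b+\eta)\subset(1/4,1/2)$ for $b=1,\ldots,N$. In group $b$ operate a single plant. Its type is the least $i$ with $x_i>\theta_b$, or $0$ if there is no such $i$, and its level is

$$\langle k/\varepsilon\rangle\,\big\langle\min_i|x_i-\theta_b|/\eta\big\rangle.$$

This policy is feasible. It is continuous, because the type changes only where the level is zero. Every plant that it operates has productivity one.

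Each coordinate of $x$ lies in at most one of the intervals. So if $k\ge\varepsilon$, at least $N-D$ plants run at level one, and the next stock is at least $r/(2N)\ge\varepsilon$. This proves (iii). The compact set $H\times[r/(2N),1]$ is invariant and the transition law is weakly continuous, so the Krylov–Bogoliubov theorem gives a steady state on that set. *Q.E.D.*

REMARKS: (i) Part (ii) holds for all continuous policies, so it does not depend on preferences. Its proof does not use the smallness of $\varepsilon$.

(ii) The probability $\pi$ depends on the policy and may be very small. A planner can postpone extinction by switching between techniques more abruptly, but when $N\le nd$ only a discontinuous policy avoids it.

When remote shocks matter only a little, the planner has the further option of ignoring them. The next theorem takes this option into account, together with risk in production.

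THEOREM 3.2: *Let $d\ge1$, and let $N$, $q$, $(v_n)$, and $\delta$ be arbitrary. There is a one-good economy with independent, identically distributed shocks that satisfies A.1–A.9 and B.1–B.4 with $a=1/4$, in which $V=V^*$ on $S_a$ and*

$$\Delta\ge\delta\,\Gamma/400.$$

PROOF: Write $\Gamma=\Gamma_1+\Gamma_2$ for the two terms in (1.1). Both are positive. We construct a plant economy for each.

*Memory.* Let $n$ be the least positive integer with $nd/N\ge\Gamma_1/2$. Then $(n-1)d/N<\Gamma_1/2$, and so $v\equiv v_{n-1}>\Gamma_1/2$. The economy $\mathscr E(n,v)$ satisfies B.2, because its productivities vary by at most $v$ and depend only on the last $n$ shocks.

Fix a continuous policy, the stock $k=1/2$, and all shocks but the last $n$. The action and the output $y$ are then continuous functions of $x\in[-1,1]^D$. Put $\beta_j(x)=\langle2\sigma(z_j)\rangle$ and $I(x)=\{j:\beta_j(x)=1\}$. At most $N-|I|$ plants outside $I$ have $\sigma(z_j)>0$, and each of them has $\sigma(z_j)<1/2$. Writing $i(j)$ for the type of plant $j$, we obtain

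$$L(x)\equiv N-2Ny=N-\sum_j\sigma(z_j)+v\sum_j\sigma(z_j)(1-\chi_{i(j)})\ \ge\ \frac{N-|I|}2+\frac v2\sum_{j\in I}(1-\chi_{i(j)}). \tag{3.3}$$

Let $\ell=\max\{1,\lfloor D/2\rfloor\}$, so that $\ell\ge D/3$. If at some $x$ at least $\ell$ of the $\beta_j$ lie strictly between $0$ and $1$, then $N-|I|\ge\ell$ and $L(x)\ge D/6$.

Otherwise $\beta$ takes its values in the union of the $(\ell-1)$-dimensional faces of $[0,1]^J$. We claim that $\beta(x)=\beta(-x)$ at some boundary point $x$ of the cube. If $\ell=1$, this holds because $\beta$ is constant. If $\ell>1$, the differences $\beta(x)-\beta(-x)$ lie in finitely many linear subspaces of dimension at most $2\ell-1\le D-1$. A generic linear map $\Lambda:R^J\to R^{D-1}$ is injective on each of them. The Borsuk–Ulam theorem, applied to $\Lambda\beta$, proves the claim.

At this point $I(x)=I(-x)$. For $i\ge1$, $\chi_i$ vanishes at $x$ or at $-x$. So does $\chi_0$, because some $|x_i|=1$. By (3.3),

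$$L(x)+L(-x)\ge N-|I|+v|I|/2\ge vN/2.$$

In either case there is a state in $S_a$ at which

$$\tfrac12-y=\frac{L}{2N}\ge\min\Big\{\frac D{12N},\frac v8\Big\}\ge\frac{\Gamma_1}{24}. \tag{3.4}$$

*Risk.* Let $q'=\min\{q,N\}$, and let $x\in[-1,1]$ now be the first coordinate of the current shock. There are $2N$ plants. The first $N$ have productivity $\langle1+x\rangle$ and the others have $\langle1-x\rangle$.

For $j\le q'$, let $\psi_j(\omega)=\cos(4^j\pi\omega^{1})$, where $\omega^1$ is the first coordinate of the next shock. Put $g_j=(\psi_j-\bar\psi)/2$, where $\bar\psi$ is the average of these $q'$ functions. All other risks are zero. The first $N$ plants form a team when $x\ge0$, and the others form one when $x\le0$. Assumption B.2 holds because no earlier shock matters. Assumption B.3 holds because $1,g_1,\ldots,g_{q'}$ span a space of dimension $q'$.

Fix a continuous policy, the stock $k=1/2$, and every coordinate of the history except $x$. Put $t_j=\sigma(z_j)\alpha_j$ and $w=\frac12-Ey=(N-\sum t_j)/(2N)$. We show that at some $x$,

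$$E\big|y-\tfrac12\big|\ge\frac{\sqrt{q'}}{56N}=\frac{\Gamma_2}{56}. \tag{3.5}$$

Since $E|y-\frac12|\ge w$, we may assume that $2Nw\le q'/8$ for all $x$. Let $\bar t$ be the average of $t_1,\ldots,t_{q'}$. At $x=-1$ we have $\bar t=0$. At $x=1$ only the first $N$ plants produce, so $q'(1-\bar t)\le2Nw$ and $\bar t\ge7/8$. We can therefore choose $x$ with $\bar t=1/2$.

At most $N$ of the $t_j$ are positive, so $\sum t_j(1-t_j)\le2Nw$. Consequently

$$\sum_{j\le q'}(t_j-\tfrac12)^2=\frac{q'}4-\sum_{j\le q'}t_j(1-t_j)\ge\frac{q'}8.$$

Now $y-Ey=U/(4N)$, where $U=\sum_{j\le q'}(t_j-\frac12)\psi_j$, and $EU^2\ge q'/16$. A signed sum of four powers of $4$ vanishes only if its terms cancel in pairs. Since $E\psi_j^4=3/8$ and $E\psi_i^2\psi_j^2=1/4$ for $i\ne j$, it follows that $EU^4\le3(EU^2)^2$. By Hölder's inequality,

$$E|U|\ge(EU^2)^{3/2}(EU^4)^{-1/2}\ge\sqrt{q'/48}\ge\sqrt{q'}/7.$$

As $E|y-Ey|\le2E|y-\frac12|$, this proves (3.5).

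By (3.2), (3.4), and (3.5), one of the two economies has

$$\Delta\ge\delta\max\Big\{\frac{\Gamma_1}{96},\frac{\Gamma_2}{224}\Big\}-\frac\varepsilon{1-\delta}\ge\frac{\delta\,\Gamma}{320}-\frac\varepsilon{1-\delta}.$$

It remains to take $\varepsilon$ small. *Q.E.D.*

## 4. NEARLY OPTIMAL CONTINUOUS POLICIES AND THEIR STEADY STATES

We return to the multisector model and show that the examples are the worst possible, up to a constant. The method is to choose a continuous plan for the convexified economy and then to round it continuously.

Let $\Pi$ be a product of finitely many standard simplices. A point of $\Pi$ is a list of finite lotteries, and all its coordinates are indexed by $i$. Let $\Pi^{(r)}$ be the union of the faces of dimension at most $r$. At a point of $\Pi^{(r)}$, at most $r$ of the lotteries are nondegenerate.

LEMMA 4.1: *Let $X$ be a compact metric space of dimension at most $D$, let $p:X\to\Pi$ be continuous, and let $\epsilon>0$. Let $A(x)$ and $T(x)$ be continuous matrix functions acting on the space containing $\Pi$, with $\operatorname{rank}A(x)\le r$. Denote the columns of $T$ by $T_i$.*

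*(i) There is a continuous $p':X\to\Pi^{(D+r+1)}$ with $|A(p'-p)|<\epsilon$ on $X$.*

*(ii) There is a continuous $p':X\to\Pi^{(2D+2r+5)}$ such that, on $X$,*

$$|A(p'-p)|<\epsilon,\qquad|T(p'-p)|^2<4\sum_i|T_i|^2p_i(1-p_i)+\epsilon.$$

The proof is in the Appendix. Below, $C$ denotes constants that depend only on $m$, $a$, and $\delta$. In particular, they do not depend on the number $J$ of activities.

THEOREM 4.1: *Under A.1–A.9 and B.1–B.4, there is a continuous policy $f$ with $V^*-V_f\le C\,\Gamma$ on $S_a$. Hence $\Delta\le C\,\Gamma$.*

PROOF: Let $\Gamma(n)=nd/N+v_n+\sqrt{\min\{q,N\}}/N$. It suffices to obtain the bound $C\,\Gamma(n)$ for each $n$. For $n=0$ the policy of inaction will do. Fix $n\ge1$, and write $v=v_n$, $\theta=1/(1+v)$, and $\sim$ for $\sim_n$.

*Step 1: A comparison inequality.* For a Borel function $G$ on $S$ with $0\le G\le V^*$, put

$$e(G)=\sup\{V^*(h',k)-G(h,k):\ h\sim h',\ k\in[a,1]^m\}\ge0.$$

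If $h\sim h'$, and $y,y^*\in K$ with $y^*\ge3a/2$, then

$$G(h,y)\ge V^*(h',y^*)-e(G)-(2\bar V/a)\|y-y^*\|.$$

To see this, let $t=2\|y-y^*\|/a$. If $t\ge1$, the right side is not positive. If $t<1$, then $y\ge a$ and $y\ge(1-t)y^*$, so Lemma 2.1 gives $G(h,y)+e(G)\ge V^*(h',y)\ge(1-t)V^*(h',y^*)$.

Now let $y$ and $y^*\ge3a/2$ depend on $\omega$. We have $h\omega\sim h'\omega$, and by B.2, replacing $\lambda(\cdot\mid h)$ by $\lambda(\cdot\mid h')$ changes an integral of $G$ by at most $\bar Vv$. Therefore

$$\int G(h\omega,y)\,\lambda(d\omega\mid h)\ge\int\Big[V^*(h'\omega,y^*)-\frac{2\bar V}a\|y-y^*\|\Big]\lambda(d\omega\mid h')-e(G)-\bar Vv. \tag{4.1}$$

*Step 2: The remote past has little effect on $V^*$.* Let $h\sim h'$, and let $\mu$ be the action given by B.4 at $(h',k)\in S_a$. By B.2, $\theta\mu$ is feasible at $(h,k)$ and leaves at least as much for consumption. By B.1 and B.2, $\|P(h\omega,\theta\mu)-P(h'\omega,\mu)\|\le2v$. Then (4.1) gives $V^*(h,k)\ge V^*(h',k)-\delta e(V^*)-Cv$, and hence

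$$e(V^*)\le Cv. \tag{4.2}$$

*Step 3: A continuous plan for the convexified economy.* Let $\bar h$ be obtained from $h$ by replacing all but the last $n$ shocks by a fixed element of $W$. The set $X$ of states $(\bar h,k)$ in $S_a$ is homeomorphic to $W^n\times[a,1]^m$. Its dimension is at most $D=nd+m$.

Call $\mu$ *good* at $x=(\bar h,k)$ if the following inequalities hold, strictly in every coordinate:

$$l(\bar h,\mu)<1,\qquad R(\bar h,\mu)<k,\qquad Q(x,\mu)>V^*(x)-\frac1N,\qquad P(\bar h\omega,\mu)>\frac{3a}2\ \text{ for all }\omega.$$

Good actions exist at each $x$: mix the action of B.4 with a little inaction. By Lemma 2.1, they form a convex set, and the conditions are open in $(x,\mu)$. So each $x$ has a finitely supported action that is good throughout a neighborhood of $x$.

A finite partition of unity now yields a finite set $Z\subset[0,\bar z]$ containing $0$, and a continuous $\mu:X\to\Pi$ with $\mu(x)$ good at $x$. Here $\Pi$ is the set of lists of $J$ lotteries on $Z$. By compactness, the slack in the input constraints is bounded away from zero. Put $p(x)=\theta\mu(x)$ and $y^*=P(\bar h\omega,\mu(x))$.

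*Step 4: Rounding.* Extend $l$, $R$, $P$ linearly from $\Pi$, and let $A(x)\xi=(l(\bar h,\xi),R(\bar h,\xi))$. Let $T(x)$ be the positive semidefinite matrix defined by

$$|T(x)\xi|^2=\int|P(\bar h\omega,\xi)|^2\,\lambda(d\omega\mid\bar h).$$

It is the square root of a continuous Gram matrix, so it is continuous. Its rank is at most $mq$ by B.3, and $A$ has rank at most $m+1$. Put

$$r_0=nd+m(q+2)+2,\qquad r_1=2nd+4m+7,$$

and let $\epsilon>0$ be small.

If $q<\infty$, apply Lemma 4.1(i) to the matrix obtained by stacking $A$ and $T$. This gives $p':X\to\Pi^{(r_0)}$ with $|A(p'-p)|<\epsilon$ and $|T(p'-p)|<\epsilon$. If $q=\infty$, let $p'=p$.

For the coordinate $i=(j,z)$, B.1 gives $|T_i|\le\min\{1/N,l_j(\bar h,z)\}$. Hence $\sum|T_i|^2p_i'(1-p_i')\le l(\bar h,p')/N\le1/N$. The same sum is at most $r_0/N^2$, because each nondegenerate lottery contributes at most $1/N^2$. Lemma 4.1(ii), applied to $p'$, therefore gives a continuous $p'':X\to\Pi^{(r_1)}$ with

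$$|A(p''-p)|<2\epsilon,\qquad|T(p''-p)|\le\frac{2\sqrt{\min\{r_0,N\}}}N+\sqrt\epsilon+\epsilon. \tag{4.3}$$

Let $z_j(x)$ be the mean of the lottery $p_j''(x)$, and put $f(h,k)=z(\bar h,k)$ on $S_a$. By B.2, Jensen's inequality, and (4.3),

$$l(h,z)\le l(\bar h,\mu)+4\epsilon,\qquad R(h,z)\le R(\bar h,\mu)+4\epsilon.$$

For small $\epsilon$, then, $f$ is feasible on $S_a$, and its current utility is at least $u(k-R(\bar h,\mu))-1/N$. Extend it to $S$ by $f(h,k)=\langle\min_ik_i/a\rangle\,f(h,k\vee a)$, where $\vee$ is the coordinatewise maximum. The extension is continuous, and it is feasible because the input requirements are convex and vanish at zero.

*Step 5: The loss.* On $S_a$, compare the actual output $y=P(h\omega,z)$ with $y^*$. By B.1 and B.2,

$$\|y-P(\bar h\omega,z)\|\le v,\qquad\|P(\bar h\omega,z)-P(\bar h\omega,p'')\|\le\frac{2r_1}N,\qquad\|P(\bar h\omega,p)-y^*\|\le v. \tag{4.4}$$

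The middle inequality holds because at most $r_1$ lotteries are nondegenerate. The mean of $\|P(\bar h\omega,p''-p)\|$ is at most $\sqrt m\,|T(p''-p)|$. Also $\min\{r_0,N\}\le nd+2m+2+m\min\{q,N\}$. For small $\epsilon$, (4.3) and (4.4) thus give

$$\int\|y-y^*\|\,\lambda(d\omega\mid\bar h)\le C\,\Gamma(n).$$

Apply (4.1) with $G=V_f$ and with $\bar h$ in place of $h'$. Since $\mu(x)$ is good,

$$V_f(h,k)\ge V^*(\bar h,k)-\delta e(V_f)-C\,\Gamma(n).$$

By (4.2), $V^*(\bar h,k)\ge V^*(h',k)-Cv$ for every $h'\sim h$. Taking the supremum over $h$, $h'$, and $k$, we obtain $(1-\delta)e(V_f)\le C\,\Gamma(n)$. Since $V^*-V_f\le e(V_f)$ on $S_a$, the theorem follows. *Q.E.D.*

With finitely many risk factors, output can be controlled shock by shock, and the economy can be kept away from extinction.

THEOREM 4.2: *Assume A.1–A.9 and B.1–B.4 with $q<\infty$. Suppose that for some $n\ge1$,*

$$\zeta\equiv v_n+\frac{nd+m(q+2)+2}N<\frac a4.$$

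*Then some continuous policy leaves $S_a$ invariant, has a steady state on $S_a$, and satisfies $V^*-V_f\le C\zeta$ there.*

PROOF: We modify Step 4. By uniform continuity, there is a finite $W_0\subset W$ such that each $\omega$ has an $\omega'\in W_0$ with $\|P(h\omega,\xi)-P(h\omega',\xi)\|<\epsilon$ for all $h$ and all $\xi\in\Pi$. Replace $T(x)$ by the map $\xi\mapsto(P(\bar h\omega,\xi))_{\omega\in W_0}$, which also has rank at most $mq$. Perform only the first rounding, and put $p''=p'$.

Then (4.4) holds with $r_0$ in place of $r_1$. For small $\epsilon$ and *every* $\omega$,

$$\|y-y^*\|\le2\zeta+(2+\sqrt m)\epsilon<\min\{3\zeta,\ a/2\}.$$

Thus $y\ge a$, and $S_a$ is invariant. The Krylov–Bogoliubov theorem gives a steady state on $S_a$, and Step 5 gives the bound on the loss. *Q.E.D.*

REMARKS: (i) Theorem 3.1 shows that the term $nd/N$ in the hypothesis of Theorem 4.2 has the right order. In $\mathscr E(n,1)$ we have $m=q=1$ and $v_n=0$, and no continuous policy has a nontrivial steady state when $N\le nd$.

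(ii) Fix $d\ge1$, $\delta$, $m=1$, and $a=1/4$. By Theorems 3.2 and 4.1, the greatest cost of continuity among economies satisfying our assumptions has the following order as $N\to\infty$.

| Memory | $q$ fixed and finite | $q=\infty$ |
|---|---|---|
| $v_n=0$ for large $n$ | $1/N$ | $N^{-1/2}$ |
| $v_n=b^n$, $0<b<1$ | $(\log N)/N$ | $N^{-1/2}$ |
| $v_n=(n+1)^{-b}$, $b>0$ | $N^{-b/(1+b)}$ | $N^{-\min\{b/(1+b),\,1/2\}}$ |

(iii) If $W$ is finite and $v_n\to0$, the first term of (1.1) vanishes, however slowly memory fades. That term is thus due to the dimension of the space of histories.

(iv) The lower bounds on $\Delta$ concern the worst initial state in $S_a$, and the economies that attain them vary with $N$. In these economies the past acts through the technology. We have not determined the cost of continuity when it acts only through $\lambda$.

## APPENDIX

We first need a selection result.

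L.a.1. *Let $Y$ be a compact metric space of dimension at most $D$. Let $\Omega_x$, $x\in Y$, be a continuous family of quadratic forms on a Euclidean space $U$, each negative definite on some subspace of dimension $D+1$. Then there is a continuous field of unit vectors $\nu(x)$ with $\Omega_x(\nu(x))<0$.*

PROOF: Let $M(x)$ be the negative part of the symmetric operator of $\Omega_x$. It is continuous in $x$ and has rank at least $D+1$, and $\Omega_x$ is negative definite on its range. It suffices to find a continuous $b:Y\to U$ such that $Mb$ has no zero, and to take $\nu=Mb/|Mb|$.

Cover $Y$ by finitely many closed sets $Y_c$, on each of which $\iota^{\top}M\iota$ is invertible for some fixed linear $\iota:R^{D+1}\to U$. The maps $b$ for which $Mb$ has no zero on $Y_c$ form an open set in the uniform topology. This set is also dense. Given $b$, approximate $g=\iota^{\top}Mb$ on $Y_c$ by a map $g'$ without zeros, and add to $b$ a small Tietze extension of $\iota(\iota^{\top}M\iota)^{-1}(g'-g)$. A finite intersection of open dense sets is nonempty. *Q.E.D.*

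PROOF OF LEMMA 4.1: In case (i), call a face of $\Pi$ *large* if its dimension is at least $D+r+2$, and put

$$\Phi(x,\xi)=|A(\xi-p)|.$$

In case (ii), call a face large if its dimension is at least $2(D+r+3)$. Let $w_i=|T_i|^2+\epsilon/(2n_0)$, where $n_0$ is the number of coordinates, and put

$$\Psi(x,\xi)=|T(\xi-p)|^2+4\sum_iw_i\xi_i(1-\xi_i),$$

$$\Phi(x,\xi)=\max\{|A(\xi-p)|,\ \Psi(x,\xi)-\Psi(x,p)\}.$$

In both cases $\Phi(x,p(x))=0$. It suffices to move $p$ out of the relative interiors of all large faces, keeping it continuous and raising $\Phi$ by less than $\epsilon/2$.

Fix a large face $F$. Let $U$ be the linear space parallel to it, and let $I_F$ be the set of coordinates that are not constant on it. Then $|I_F|\le2\dim F$. The function $\gamma(\xi)=\prod_{i\in I_F}\xi_i$ vanishes, within $F$, exactly on the relative boundary $\partial F$.

*Directions of movement.* Let $Y\subset X$ be closed, let $\xi:Y\to F$ be continuous, and let $\tau>0$. We claim that there is a continuous unit field $\nu:Y\to U$ with

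$$|\nabla\gamma(\xi)\cdot\nu|\le\tau,\qquad\Phi(x,\xi+t\nu)\le\Phi(x,\xi)+\tau\quad(0\le t\le1). \tag{a.1}$$

In case (i), apply L.a.1 to the form $|A\nu|^2+(\nabla\gamma\cdot\nu)^2-\tau^2|\nu|^2$. It is negative definite on a subspace of dimension at least $\dim F-r-1\ge D+1$.

In case (ii), the quadratic part of $\Psi$ is $\Theta(\nu)=|T\nu|^2-4\sum w_i\nu_i^2$. In the coordinates $\sqrt{w_i}\,\nu_i$, $i\in I_F$, the form $|T\nu|^2$ has trace at most $|I_F|$. So at most $|I_F|/4\le\frac12\dim F$ of its eigenvalues are $4$ or more. Hence $\Theta$ is negative definite on a subspace of $U$ of dimension at least $\frac12\dim F\ge D+r+3$. Put $\kappa=4\tau^{-2}\max_{i,x}w_i$ and

$$\Omega_x(\nu)=\Theta(\nu)+\kappa\big[|A\nu|^2+(\nabla\gamma\cdot\nu)^2+(\nabla_\xi\Psi\cdot\nu)^2\big].$$

The bracket vanishes on a subspace of codimension at most $r+2$, so L.a.1 applies. For a unit vector with $\Omega_x(\nu)<0$, we have $\Theta(\nu)<0$, and the bracket is less than $\tau^2$. Since $\Psi(x,\xi+t\nu)=\Psi(x,\xi)+t\,\nabla_\xi\Psi\cdot\nu+t^2\Theta(\nu)$, this gives (a.1).

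*Clearing a face.* Suppose that a continuous $\xi:X\to\Pi$ avoids the relative interiors of all faces that properly contain $F$. Let $Y=\xi^{-1}(F)$, and let $Y'$ be the inverse image of the union of the faces that do not contain $F$. These closed sets cover $X$, and $\xi(Y\cap Y')\subset\partial F$. So a continuous modification of $\xi$ on $Y$ is continuous on $X$, provided that it changes nothing where $\xi\in\partial F$.

On $Y$, replace $\xi$ by $\xi+\frac12\gamma(\xi)\nu$, with $\nu$ as in (a.1). This changes nothing on $\partial F$. The new point lies in $F$, because $\gamma(\xi)\le\xi_i$ for $i\in I_F$. Where $\gamma>0$, the second derivative of $\log\gamma$ along the segment is $-\sum\nu_i^2/(\xi_i+t\nu_i)^2\le-1$. The new value of $\gamma$ is therefore at most

$$\gamma\exp(\tau/2-\gamma^2/8). \tag{a.2}$$

Given $\rho>0$, choose an integer $L$ with $\exp(\frac12-L\rho^2/24)<\rho$, and then choose $\tau\le1/L$. Repeat the replacement $L$ times, with a new field $\nu$ each time. Suppose that the final value of $\gamma$ were at least $\rho$ at some $x$. By (a.2), all its earlier values would be at least $\rho\exp(-\frac12)>\rho/\sqrt3$. By (a.2) again, the final value would then be at most $\exp(\frac12-L\rho^2/24)<\rho$, a contradiction. Hence $\gamma<\rho$ on all of $Y$ at the end. Meanwhile $\Phi$ has risen by at most $L\tau$, which is as small as we please.

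For small $\rho$, radial projection from the barycenter of $F$ onto $\partial F$ is continuous on $\{\xi\in F:\gamma\le\rho\}$ and fixes $\partial F$. The distance by which it moves points tends to zero uniformly with $\rho$. Applying it clears the relative interior of $F$, with an arbitrarily small total rise in $\Phi$.

This operation moves points only into proper faces of $F$. We may therefore clear the finitely many large faces in order of decreasing dimension, and the resulting map is the required $p'$. *Q.E.D.*

## REFERENCES

[1] ANTOSIEWICZ, H. A., AND A. CELLINA: "Continuous Selections and Differential Relations," *Journal of Differential Equations*, 19(1975), 386–398.

[2] AUBIN, J.-P., AND I. EKELAND: "Estimates of the Duality Gap in Nonconvex Optimization," *Mathematics of Operations Research*, 1(1976), 225–245.

[3] BANSAL, N., D. DADUSH, AND S. GARG: "An Algorithm for Komlós Conjecture Matching Banaszczyk's Bound," *SIAM Journal on Computing*, 48(2019), 534–553.

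[4] BI, Y., AND A. TANG: "Refined Shapley–Folkman Lemma and Its Application in Duality Gap Estimation," arXiv:1610.05416, 2016.

[5] CASSELS, J. W. S.: "Measures of the Non-Convexity of Sets and the Shapley–Folkman–Starr Theorem," *Mathematical Proceedings of the Cambridge Philosophical Society*, 78(1975), 433–436.

[6] DECHERT, W. D., AND K. NISHIMURA: "A Complete Characterization of Optimal Growth Paths in an Aggregated Model with a Non-Concave Production Function," *Journal of Economic Theory*, 31(1983), 332–354.

[7] DEVORE, R. A., R. HOWARD, AND C. MICCHELLI: "Optimal Nonlinear Approximation," *Manuscripta Mathematica*, 63(1989), 469–478.

[8] FEDERER, H., AND W. H. FLEMING: "Normal and Integral Currents," *Annals of Mathematics*, 72(1960), 458–520.

[9] FRYSZKOWSKI, A.: "Continuous Selections for a Class of Non-Convex Multivalued Maps," *Studia Mathematica*, 76(1983), 163–174.

[10] HUREWICZ, W., AND H. WALLMAN: *Dimension Theory*. Princeton: Princeton University Press, 1941.

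[11] KERDREUX, T., I. COLIN, AND A. D'ASPREMONT: "Stable Bounds on the Duality Gap of Separable Nonconvex Optimization Problems," *Mathematics of Operations Research*, 48(2023), doi:10.1287/moor.2022.1291.

[12] KULPA, W.: "The Poincaré–Miranda Theorem," *American Mathematical Monthly*, 104(1997), 545–550.

[13] MAJUMDAR, M., AND R. RADNER: "Stationary Optimal Policies with Discounting in a Stochastic Activity Analysis Model," *Econometrica*, 51(1983), 1821–1838.

[14] MATOUŠEK, J.: *Using the Borsuk–Ulam Theorem*. Berlin: Springer, 2003.

[15] NISHIMURA, K., R. RUDNICKI, AND J. STACHURSKI: "Stochastic Optimal Growth with Nonconvexities," *Journal of Mathematical Economics*, 42(2006), 74–96.

[16] OSTRAND, P. A.: "Dimension of Metric Spaces and Hilbert's Problem 13," *Bulletin of the American Mathematical Society*, 71(1965), 619–622.

[17] STARR, R. M.: "Quasi-Equilibria in Markets with Non-Convex Preferences," *Econometrica*, 37(1969), 25–38.
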